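# Core–Halo Complexity Maximizers with Few-Body Interactions: A Five-Body Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Several measures of statistical complexity are maximized by one core state surrounded by a flat halo. On $n$ spins, this distribution requires $n$-body interactions. We determine how much of it survives as $n\to\infty$ when each interaction involves at most $k$ spins, with $k\ge2$ fixed and no restriction on range or strength. We treat the generalized complexity of order $q>1$ and the heat capacity. For classical spins, both optima correspond to a halo filling a fraction $1/2$, $3/4$ and $7/8$ of the states for $k=2,3,4$, and asymptotically all states for every $k\ge5$. Five-body interactions reach the unrestricted maximum of the heat capacity up to a vanishing additive error. Four-body interactions, even noncommuting ones, miss it by an amount proportional to $n$.

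For classical pair interactions we settle two conjectures of Abiuso et al. The largest degeneracy of a first excited level above a unique ground state is $2^{n-1}+n-1$ for every $n$. Their Star model does not maximize the heat capacity for any $n\ge3$. For all sufficiently large $n$, however, the maximizer is unique up to symmetry and is an exponentially small perturbation of a Star.

## 1 Introduction

A measure of statistical complexity should be small for both ordered and equiprobable distributions. López-Ruiz, Mancini and Calbet obtained such a measure by multiplying entropy by disequilibrium [2], and its maximizers were found to have two probability levels [3]. Sharma [1] studied a generalized complexity $C_q$ built from Shannon and Rényi entropies. For $q>1$, that work identifies the discrete maximizer as one dominant state together with a uniform halo, and suggests that this organization may be relevant to physical systems and networks.

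The same structure maximizes the variance $V$ of the information content [4, 5]. This quantity has also been advocated as a complexity measure [6]. In equilibrium it equals the heat capacity, which determines the precision of a thermometer.

These results optimize over the whole probability simplex. A physical system has access only to the Gibbs distributions of its interactions. The logarithm of a core–halo distribution on $n$ spins is a polynomial of degree $n$, whereas physical energies have small degree.

The closest earlier work comes from thermometry. Abiuso, Erdman, Ronen, Noé, Haack and Perarnau-Llobet [7] discovered the Star model, whose pair interactions produce a flat halo on half of the states. They conjectured that it maximizes $V$ among classical pair interactions, with numerical support for $n\ge6$. They also conjectured that its first excited degeneracy is the largest possible above a unique ground state. López González, Mehboudi, Sanpera and García Díaz [8] introduced $k$-body Star and All-to-All models, compared them numerically, and left the optimum for general $n$ and $k$ open. The upper bound used in both papers is the unrestricted one. To our knowledge, no better bound was known for large $n$ and any fixed $k\ge2$.

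Our principal result is that, for fixed $k\ge2$ and $q>1$, classical $k$-body systems satisfy

$$
\sup C_q=(\kappa_k+o(1))\,2^n,\qquad \sup V=\tfrac14\ln^2(\kappa_k2^n)+o(n),
$$

where

$$
\boxed{\kappa_2=\tfrac12,\qquad \kappa_3=\tfrac34,\qquad \kappa_4=\tfrac78,\qquad \kappa_k=1\quad(k\ge5).}
$$

This goes beyond the earlier studies in three ways. First, the upper bounds hold for every choice of couplings. Second, the progression $1-2^{1-k}$ suggested by the Star models ends at $k=4$. The loss disappears at $k=5$, and this threshold is the same for quantum Hamiltonians. Third, for classical pair interactions and large $n$, we identify the maximizer of $V$ itself and determine the maximum to within $4^{-n+o(n)}$.

Section 2 collects the tools, and Section 3 shows that large complexity forces a core and a halo. Section 4 limits the halo for $k\le4$, and Section 5 gives matching constructions. Section 6 treats pair interactions. The theorems are assembled in Section 7 and discussed in Sections 8 and 9. Appendix A proves a regularity lemma.

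## 2 Necessary Concepts

### 2.1 Spin systems and Gibbs distributions

Let $N=2^n$, $x\in\{\pm1\}^n$, and $u_i=(1-x_i)/2$. A *$k$-body energy* is a real polynomial $E(x)$ of degree at most $k$. For $k=2$ we call it a *pair energy*.

A *quantum $k$-body energy* is a real linear combination of Pauli strings, each acting on at most $k$ qubits. In that case $x$ labels an eigenbasis and $E(x)$ is the eigenvalue. Energies are classical unless stated otherwise.

The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform distribution on the states. We absorb the temperature into $E$ and write

$$
Z_\beta=\sum_xe^{-\beta E(x)},\qquad w(x)=e^{-E(x)}/Z_1 .
$$

Except in explicit constructions, we normalize $\min E=E(x^*)=0$.

### 2.2 Complexity measures

Put $H_1=-\sum w\ln w$, $P_q=\sum w^q$ and $\bar E=\sum wE$. The two measures are

$$
C_q=e^{H_1}\frac{P_{2q}}{P_q^2},\qquad V=\operatorname{Var}_w(\ln w)=\sum_xw(x)\,(E(x)-\bar E)^2 .
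$$

Both are continuous functions of $w$ on the closed simplex. The ratio $P_{2q}/P_q^2$ is the sum of the squared escort probabilities $e^{-qE}/Z_q$. It is at most the largest of them, so

$$
C_q\le e^{H_1}/Z_q\le N. \tag{1}
$$

### 2.3 Standard inequalities

**(I)** A polynomial of degree at most $d$ that does not vanish identically on a cube is nonzero on at least a fraction $2^{-d}$ of it [9]. An affine function depending on at least three spins vanishes on at most a fraction $3/8$ [10].

**(II)** Every classical or quantum $k$-body $G$ satisfies $\|G\|_4^4\le9^k\|G\|_2^4$ [9, 11]. The Paley–Zygmund inequality then gives

$$
\mathbb P\big(G^2\ge s\|G\|_2^2\big)\ge(1-s)^2\,9^{-k}\qquad(0<s<1). \tag{2}
$$

**(III)** Every distribution or density matrix $\nu$ satisfies the Gibbs variational inequality $\ln Z_\beta\ge H_1(\nu)-\beta\langle E\rangle_\nu$.

**(IV)** For $-1/3\le\rho\le1$, the depolarizing map $\mathcal D_\rho$, which fixes the identity and multiplies each Pauli matrix by $\rho$, is a quantum channel. Every output of $\mathcal D_{1-2\varepsilon}^{\otimes n}$ has entropy at least $nh(\varepsilon)$, where $h$ is the binary entropy [12].

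Constants $c,C>0$ may change from line to line but never depend on $n$.

## 3 Variational Formulation

### 3.1 Statement of the variational problem

Fix $q>1$ and $k\ge2$. We seek the suprema $\mathcal C_k(n)$ of $C_q$ and $\mathcal V_k(n)$ of $V$ over classical $k$-body energies on $n$ spins. The arguments of this section use only the spectrum, so they also apply to quantum energies.

### 3.2 The effective multiplicity of the halo

For $g>0$, define $\Delta=\Delta(g)>2$ and $v(g)$ by

$$
g=e^{\Delta}\,\frac{\Delta-2}{\Delta+2},\qquad v(g)=\frac{\Delta^2}{4}-1 .
$$

These are the gap and the heat capacity of the optimal two-level system with $g$ excited states [5]. Direct computation gives

$$
0<\frac{dv}{d\ln g}\le\frac\Delta2,\qquad v(g)=\tfrac14\ln^2g+1+o(1)\quad(g\to\infty). \tag{3}
$$

**Lemma 1.** *Let $\Delta=\Delta(g)$ and $\gamma(t)=e^{-t}\big(1+t+t^2/(\Delta+2)\big)$.*

*(a) Suppose $w=p\,\delta_{x_0}+(1-p)\nu$, where $\nu(x_0)=0$, $p=\frac12+\frac1\Delta$ and $H_1(\nu)\ge\ln g$. Then $V\ge v(g)$.*

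*(b) Every normalized energy satisfies*

$$
\boxed{Z_1\big(V-v(g)\big)\le(\Delta+2)e^{-\Delta}\Big[\sum_{x\ne x^*}\gamma\big(E(x)-\Delta\big)-g\Big].} \tag{4}
$$

*Proof.* (a) The conditional means of $-\ln w$ off and on $\{x_0\}$ differ by $H_1(\nu)+\ln\frac p{1-p}\ge\Delta$. The law of total variance gives $V\ge p(1-p)\Delta^2=v(g)$.

(b) We have $Z_1V\le\sum e^{-E}(E-\Delta/2+1)^2$. With $t=E-\Delta$,

$$
(E-\Delta/2+1)^2-v(g)=(\Delta+2)(1+t)+t^2 .
$$

Multiply by $e^{-E}$ and sum. The term $x=x^*$ equals $2-\Delta=-(\Delta+2)e^{-\Delta}g$. ∎

For $\Delta\ge6$ and an absolute constant $c>0$,

$$
\begin{aligned}
1-\gamma(t)&\ge c\min(t^2,1) &&(t\ge-\Delta),\\
\gamma(t)&\le-\tfrac12e^{-t} &&(-\Delta\le t\le-2),\\
\gamma(t)&\le(1+t)^2e^{-t} &&(t\ge0).
\end{aligned} \tag{5}
$$

The first line follows from $\gamma(0)=1$ and $\gamma'(t)=-e^{-t}\,t(t+\Delta)/(\Delta+2)$. For the second, the convex function $e^t\gamma(t)$ is at most $-1/2$ at both endpoints. The third is immediate.

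Each excited state therefore contributes at most one unit to (4). Taking $g=N-1$ recovers, for large $N$, the unrestricted maximum $v(N-1)$ of [4, 5].

### 3.3 Emergence of a core and a halo

Consider a sequence of normalized energies with $n\to\infty$, possibly along a subsequence of the integers.

- It is *frozen* if $\ln Z_\beta=o(n)$ for some fixed $\beta>0$.
- It *has a halo of size $\theta$* if there are numbers $\Delta_n=O(n)$ with
$$
\lim_{M\to\infty}\liminf_{n}\ \mathbb P(|E-\Delta_n|\le M)\ge\theta .
$$

Both properties pass to subsequences.

**Lemma 2.** *Fix $\theta>0$. Suppose that a sequence satisfies $V\ge v(\theta N)$ throughout, or $C_q\ge\theta N$ throughout. Then it has a halo of size $\theta$. Moreover $Z_\beta=O(1)$, with $\beta=1$ or $\beta=q$ respectively, so it is frozen.*

*Proof.* In the first case put $\Delta_n=\Delta(\theta N)$ and $t=E-\Delta_n$. By (4), $\sum_{x\ne x^*}\gamma(t)\ge\theta N$. For $M\ge2$, (5) then gives

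$$
\mathbb P(|t|\le M)\ge\theta-(1+M)^2e^{-M},\qquad \sum_{x\ne x^*,\ t\le-2}e^{-t}\le2N .
$$

The second bound implies $Z_1\le1+(2+e^2)Ne^{-\Delta_n}\le1+10/\theta$.

In the second case, (1) gives $Z_q\le1/\theta$ and $\ln N-H_1\le\ln(1/\theta)$. Put $\Delta_n=\ln(N/Z_1)\in[0,\ln N]$ and $F=\Delta_n-E=\ln(Nw)$. Then $\sum wF\le\ln(1/\theta)$. The negative part of $F$ satisfies $\sum wF_-=\mathbb E[e^FF_-]\le1/e$. Hence $\sum w|F|=O(1)$, and the set $A=\{|F|\le M\}$ has $w(A)\ge1-O(1/M)$. The log-sum inequality gives

$$
w(A)\ln\frac1{\mathbb P(A)}\le\ln\frac1\theta+h\big(w(A)\big).
$$

Letting $M\to\infty$ completes the proof. ∎

## 4 Exclusion Principle for the Halo

We now show that, for $k\le4$, a frozen sequence cannot have a large halo. A large halo would make it cheap to flip a small fraction of the spins in the ground state. That would produce extensive entropy at every fixed temperature.

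### 4.1 Reduction to boundedly many spins

For a set $J$ of spins and $\tau\in\{\pm1\}^J$, let $G_\tau$ be the restriction of $G$ to $x_J=\tau$. The following is a variant of the regularity lemmas of [13, 14]. It is proved in Appendix A.

**Lemma 3.** *Given $k$ and $M,\eta>0$, there is a $K$, independent of $n$, with the following property. For every polynomial $G$ of degree at most $k$, there are a set $J$ with $|J|\le K$ and a set $T\subseteq\{\pm1\}^J$ such that*

$$
2^{-|J|}|T|\ge\mathbb P(|G|\le M)-\eta,\qquad \|G_\tau\|_2\le K\quad(\tau\in T).
$$

Suppose that a sequence has a halo of size $\theta>\theta'$. Apply the lemma to $E-\Delta_n$, with $M$ large and $\eta$ small. Denote the spins outside $J$ by $y$. After relabeling spins, flipping some of the $y_i$, and passing to a subsequence, we may assume the following.

> **(R)** The objects $J$, $T$ and $\tau^*$ do not depend on $n$. The set $T$ has density greater than $\theta'$, the ground state is $x^*=(\tau^*,\mathbf 1)$, and $\|E_\tau-\Delta_n\|_2\le K$ for $\tau\in T$.

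### 4.2 Classical case

**Proposition 4.** *Let $2\le k\le4$. If a frozen sequence of $k$-body energies has a halo of size $\theta$, then $\theta\le1-2^{1-k}$.*

*Proof.* Otherwise (R) holds with $\theta'=1-2^{1-k}$. By (I), no nonzero polynomial in $\tau$ of degree at most $k-1$ vanishes on $T$. Since $J$ and $T$ are fixed, there is a constant $B\ge1$ such that

$$
\max_\tau|f(\tau)|\le B\max_{\tau\in T}|f(\tau)|\qquad(\deg f\le k-1). \tag{6}
$$

Expand $E-\Delta_n=\sum_If_I(\tau)\prod_{i\in I}y_i$, and set $a_d=\sum_{|I|=d}f_I$. The polynomial $a_d$ has degree at most $k-d$, and it is zero if $d>k$. In particular, $a_4$ does not depend on $\tau$.

Let the $y_i$ be independent with mean $\rho\in[-1,1]$. The mean energy at fixed $\tau$ is

$$
\phi_\tau(\rho)=\Delta_n+\sum_{d=0}^4a_d(\tau)\rho^d\ge0 .
$$

On $T$, Parseval's identity and Cauchy–Schwarz give $|a_d|\le Kn^{d/2}$. By (6), $a_1$ and $a_2$ are $O(n)$ for every $\tau$. The inequalities $\phi_\tau(\pm\rho)\ge0$ give

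$$
|a_3(\tau)|\le\rho\,a_4+Cn\rho^{-3}\qquad(\tau\in T,\ 0<\rho\le1).
$$

Take $\rho=1/(2B)$ and apply (6) to $a_3$. This yields

$$
|a_3(\tau^*)|\le\tfrac12a_4+O(n),\qquad\text{and hence}\qquad a_4\ge-O(n). \tag{7}
$$

For $1/2\le\rho\le1$ it follows that

$$
\phi_{\tau^*}'(\rho)\ge\rho^2\big(4\rho-\tfrac32\big)a_4-O(n)\ge-Cn .
$$

Since $\phi_{\tau^*}(1)=0$, we obtain $\phi_{\tau^*}(1-2\varepsilon)\le2C\varepsilon n$ for $0<\varepsilon\le1/4$. The corresponding product distribution has entropy $(n-|J|)h(\varepsilon)$. By (III),

$$
\ln Z_\beta\ge(n-|J|)\,h(\varepsilon)-2\beta C\varepsilon n . \tag{8}
$$

Since $h(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$, for any fixed $\beta$ a small fixed $\varepsilon$ makes the right side at least $cn$. The sequence is therefore not frozen, a contradiction. ∎

**Remark.** The hypothesis $k\le4$ was used only to ensure that $a_4$ is constant and that $a_d=0$ for $d>4$. The conclusion therefore holds for every fixed $k$ if the energies are affine in the remaining spins once a bounded set of spins is fixed. One simply adds that set to $J$, which changes $K$ by a bounded factor.

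### 4.3 Quantum case

**Proposition 5.** *Let $2\le k\le4$. If a frozen sequence of quantum $k$-body energies has a halo of size $\theta$, then $\theta\le1-9^{-k}$.*

*Proof.* If $\|E-\Delta_n\|_2\to\infty$ along a subsequence, (2) gives $\liminf\mathbb P(|E-\Delta_n|>M)\ge9^{-k}$ along it, for every $M$. This is the claim. It remains to exclude the case $\|E-\Delta_n\|_2\le K$.

Let $\psi$ be a pure ground state. Let $a_d$ be the expectation in $\psi$ of the part of $E-\Delta_n$ made of Pauli strings of weight $d$. There are at most $(3n)^d$ such strings, so $|a_d|\le K(3n)^{d/2}$. The state $\mathcal D_\rho^{\otimes n}(\psi)$ has energy

$$
\phi(\rho)=\Delta_n+\sum_{d=0}^4a_d\rho^d\ge0\qquad(-\tfrac13\le\rho\le1),
$$

and $\phi(1)=0$. Taking $\rho=\pm1/3$ gives $|a_3|\le a_4/3+O(n)$, which implies both bounds in (7). As before, $\phi(1-2\varepsilon)\le2C\varepsilon n$. Now (III) and (IV) give (8) with $J=\emptyset$, a contradiction. ∎

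## 5 Construction of Core–Halo Distributions

### 5.1 A switch made of $k-1$ spins

Up to a constant, the $k$-body Star model of [7, 8] is

$$
E=-\Big(\prod_{i<k}(1-u_i)\Big)\Big(s-b\sum_{i\ge k}u_i\Big).
$$

As $b\to\infty$, its Gibbs distribution tends to $p\,\delta_{\mathbf 1}+(1-p)\nu$, where $\nu$ is uniform on $g=(1-2^{1-k})N$ other states. Varying $s$ gives every $p\in(0,1)$.

Lemma 1(a) and continuity give the first bound below. For the second, take $p=n^{-2}$. Then $H_1\ge(1-p)\ln g$, and the halo contributes at most $g^{1-q}=o(p^q)$ to $P_q$, so $P_{2q}/P_q^2\to1$. Thus

$$
\mathcal V_k(n)\ge v\big((1-2^{1-k})N\big),\qquad \mathcal C_k(n)\ge\big(1-2^{1-k}-o(1)\big)N . \tag{9}
$$

### 5.2 A collective switch

We now replace the switching spins by the fourth power of the magnetization. Put $j=\sum_{i=1}^nu_i$, $m=1-2j/n$ and $b=10\ln n$. Consider the five-body energy

$$
\boxed{E=-m^4\,(s-bj),\qquad 0\le s\le n.} \tag{10}
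$$

Let $W=e^{-E}$, so that $W(\mathbf 1)=e^s$. Divide the other states into $A=\{1\le j\le n/b\}$ and $A'=\{j>n/b\}$. All estimates below are uniform in $s$.

On $A$ we have $W\le e^{s-bj}+1$, and $|A|=e^{o(n)}$. Hence

$$
\sum_AW\le e^s\big((1+e^{-b})^n-1\big)+e^{o(n)}\le2n^{-9}e^s+e^{o(n)} . \tag{11}
$$

On $A'$ we have $0\le1-W\le E\le bnm^4$. Let $U=W\,1_{A'}$. Since $\mathbb E\,m^8\le105/n^4$ and the complement of $A'$ has exponentially small measure,

$$
\|1-U\|_2=O(b/n).
$$

In particular, $\sum_{A'}W=(1+o(1))N$. Let $\nu'$ be the Gibbs distribution conditioned on $A'$. Relative entropy is bounded by the $\chi^2$ divergence, so

$$
\ln N-H_1(\nu')\le\frac{\operatorname{Var}U}{(\mathbb EU)^2}=O(b^2/n^2).
$$

Write $w=p\,\delta_{\mathbf 1}+(1-p)\nu$ with $\nu(\mathbf 1)=0$. At $s=0$ we have $p=O(1/N)$, and at $s=n$ we have $p\to1$. For large $n$, every $p\in[n^{-2},3/4]$ therefore occurs.

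For such $p$, the inequality $e^s\le3\sum_{A\cup A'}W$ and (11) give $e^s=O(N)$. Hence $\nu(A)=O(n^{-9})$. By concavity of entropy,

$$
H_1(\nu)\ge\nu(A')\,H_1(\nu')\ge\ln N-C_0b^2/n^2
$$

for an absolute constant $C_0$. Lemma 1(a) with $g=Ne^{-C_0b^2/n^2}$, together with (3), now gives

$$
\mathcal V_5(n)\ge v(N)-O\Big(\frac{\ln^2n}{n}\Big). \tag{12}
$$

For $C_q$ choose $p=n^{-2}$, so that $H_1\ge(1-p)H_1(\nu)=\ln N-o(1)$. By (11), $w(A)=o(p)$, and so $\sum_Aw^q=o(p^q)$. Also $\sum_{A'}w^q=O(N^{1-q})=o(p^q)$. Hence $P_{2q}/P_q^2\to1$, and

$$
\mathcal C_5(n)\ge(1-o(1))N. \tag{13}
$$

## 6 Multiplicity Optimization for Pair Interactions

In this section $j=\sum_{i\ge2}u_i$. A *Star* is an energy $au_1+b(1-u_1)j$ with real $a,b$. Put

$$
S=u_1+(1-u_1)j,\qquad g_n=2^{n-1}+n-1,\qquad \Delta=\Delta(g_n).
$$

The energy $S$ has the unique ground state $\mathbf 1$. Its first excited level has $g_n$ states: the half-cube $\mathcal H=\{u_1=1\}$ and the single flips $e_2,\dots,e_n$.

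For $E=\lambda S$ with $\lambda>0$, no state has probability above $1/g_n$ conditional on being excited. The conditional entropy is therefore at least $\ln g_n$. The ground-state probability ranges over $(1/N,1)$ as $\lambda$ varies. By Lemma 1(a),

$$
V(\lambda S)\ge v(g_n)\quad\text{for some }\lambda>0. \tag{14}
$$

By a *symmetry* we mean a composition of spin permutations, spin flips, and the ghost-spin transformation

$$
(x_1,x_2,x_3,\dots,x_n)\mapsto(x_1x_2,\ x_2,\ x_3x_2,\dots,x_nx_2).
$$

Symmetries permute the states and carry pair energies to pair energies. The last map sends $\{x_1=x_2\}$ to $\{x_1=1\}$.

### 6.1 The largest exact multiplicity

**Proposition 6.** *If a pair energy on $n\ge1$ spins has a unique ground state, its first excited level has at most $g_n$ states.*

*Proof.* Identify each state with the set of spins on which it differs from the ground state. Third differences of a quadratic vanish and $E(\emptyset)=0$. For disjoint nonempty sets $A_1,A_2,A_3$ this gives

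$$
\sum_{i<l}E(A_i\cup A_l)=\sum_iE(A_i)+E(A_1\cup A_2\cup A_3).
$$

The right side is at least four times the gap. The first excited level therefore cannot contain all three sets $A_i\cup A_l$. We show by induction on $n$ that a family $\mathcal F$ of nonempty sets with no such triple has at most $g_n$ members.

If no member has size in $[2,n-1]$, then $|\mathcal F|\le\min(n+1,2^n-1)\le g_n$. Otherwise choose $X\in\mathcal F$ of size $a\in[2,n-1]$. Consider two smaller cubes:

- the subsets of $X$, which form a cube of dimension $a$;
- the sets that contain $X$ or avoid $X$, which form a cube of dimension $n-a+1$ when $X$ is treated as one point.

They meet in $\{\emptyset,X\}$. By induction, their union contains at most $g_a+g_{n-a+1}-1$ members of $\mathcal F$.

The remaining sets fall into $2^{n-1}-2^{a-1}-2^{n-a}+1$ pairs $\{Y,Y\triangle X\}$. For such a $Y$, the sets $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ are nonempty. Hence $X$, $Y$, $Y\triangle X$ form a forbidden triple, and each pair contains at most one member of $\mathcal F$. The two counts add up to $g_n$. ∎

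Milner obtained the same bound under the stronger assumption that no three pairwise intersecting members have empty common intersection; see [15].

### 6.2 Emergence of a central spin

**Lemma 7.** *Suppose that a sequence of pair energies has $Z_\beta=O(1)$ for some fixed $\beta>0$ and has a halo of size $\theta>3/8$. Then, along a subsequence and after symmetries, $x^*=\mathbf 1$ and only $e^{o(n)}$ states with $u_1=0$ have $E\le10n$.*

*Proof.* Assume (R) with $\theta'=3/8$, and write

$$
E=f_0(\tau)+\sum_if_i(\tau)y_i+R(y),\qquad R=\sum_{i<l}R_{il}y_iy_l ,
$$

where each coefficient $f_i$ of a spin $y_i$ is affine. By (R), these coefficients satisfy $|f_i|\le K$ on $T$, and $\sum_{i<l}R_{il}^2\le K^2$. Hence $|R|\le Kn$. With $R_{li}=R_{il}$, the numbers $r_i=\sum_{l\ne i}R_{il}$ satisfy $\sum r_i^2\le2K^2n$.

Flipping $y_i$ in $x^*$ costs $\varepsilon_i=-2(f_i(\tau^*)+r_i)$. Since $\sum e^{-\beta\varepsilon_i}\le Z_\beta$, all but $O(\sqrt n)$ indices have $\varepsilon_i\ge(\ln n)/(2\beta)$. All but $O(n/\ln n)$ have $r_i^2\le\ln n$. Thus

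$$
|f_i(\tau^*)|\ge c\ln n
$$

for all but $o(n)$ indices. Call these indices *strong*.

Let $\mathcal A$ be the space of affine functions of $\tau$ that vanish on $T$. On a fixed complement of $\mathcal A$, the quantity $\max_T|f|$ is a norm. Each $f_i$ therefore differs from a member of $\mathcal A$ by $O(1)$ at every $\tau$. In particular, some $\ell\in\mathcal A$ has $\ell(\tau^*)\ne0$.

By (I), a nonzero member of $\mathcal A$ depends on at most two spins. It vanishes on more than $3/8$ of the cube, so it is a multiple of $1\pm x_a$ or of $x_a\pm x_{a'}$. Two different zero sets of this kind share at most a quarter of the cube. Hence $\mathcal A=\mathbb R\ell$.

Since $|\ell|$ is constant on its support, every strong index satisfies $|f_i(\tau)|\ge c\ln n-O(1)$ whenever $\ell(\tau)\ne0$. Fix such a $\tau$, and let $y^\tau$ minimize $\sum f_i(\tau)y_i$. If $y$ differs from $y^\tau$ in $d$ strong coordinates, then

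$$
E(\tau,y)\ge E(\tau,y)-E(\tau,y^\tau)\ge cd\ln n-2Kn .
$$

So $E\le10n$ forces $d=O(n/\ln n)$, which leaves $e^{o(n)}$ choices of $y$.

Finally, the half-cube $\{\ell\ne0\}$ contains $x^*$. A symmetry sends it to $\{u_1=0\}$ and sends $x^*$ to $\mathbf 1$. ∎

### 6.3 Rigidity of near-maximizers

Let $Q$ be a pair energy with $Q(\mathbf 1)=0$, and let $z\in\mathbb R$. As functions of $u_2,\dots,u_n$, the restrictions $Q|_{u_1=0}$ and $Q|_{\mathcal H}-z$ differ by an affine function. They therefore have the same error under affine interpolation at the origin and the unit vectors. This gives

$$
\Big|Q-\sum_{i\ge2}Q(e_i)u_i\Big|\le2n\max_{\mathcal H}|Q-z|\qquad\text{on }\{u_1=0\}. \tag{15}
$$

**Proposition 8.** *Uniformly over normalized pair energies with $V\ge v(g_n)$, there is a symmetry after which $x^*=\mathbf 1$ and*

$$
\|E-\Delta S\|_\infty\le2^{-n/2+o(n)},\qquad V\le v(g_n)+4^{-n+o(n)} .
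$$

*Proof.* It suffices to prove the bounds along some subsequence of an arbitrary sequence of such energies. Lemma 2 applies with $\theta=1/2$, so we may assume the conclusion of Lemma 7.

Put $t=E-\Delta$ and $\mathcal K=\{u_1=0\}\setminus\{\mathbf 1\}$. By (4) and (5),

$$
0\le\sum_{\mathcal H}\big(1-\gamma(t)\big)\le\sum_{\mathcal K}\gamma(t)-(n-1). \tag{16}
$$

By Lemma 7 and (5), the positive terms of the sum over $\mathcal K$ total at most $e^{o(n)}$. This has two consequences.

First, the average of $\min(t^2,1)$ over $\mathcal H$ is at most $2^{-n+o(n)}$. By (2), this average is at least $c\min(\|t|_{\mathcal H}\|_2^2,1)$. The quadratic $t|_{\mathcal H}$ has at most $n^2$ coefficients, so

$$
\max_{\mathcal H}|t|\le n\,\|t|_{\mathcal H}\|_2\le2^{-n/2+o(n)} . \tag{17}
$$

Second, the negative terms of the sum over $\mathcal K$ total at most $e^{o(n)}$ in absolute value. By (5), $t\ge-o(n)$ throughout $\mathcal K$. In particular, $E(e_i)\ge\Delta-o(n)$ uniformly in $i$.

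By (15) and (17), a state of $\mathcal K$ with $j\ge2$ has $t\ge(j-1)(\Delta-o(n))$. There are at most $n^j$ such states for each $j$. Since $\Delta=n\ln2+O(1)$, (5) gives

$$
\sum_{\mathcal K,\ j\ge2}\gamma(t)\le2^{-n+o(n)} . \tag{18}
$$

Substituting into (16), we get $\sum_{i\ge2}\big(1-\gamma(t(e_i))\big)\le2^{-n+o(n)}$. Hence $|t(e_i)|\le2^{-n/2+o(n)}$ for all $i\ge2$. Together with (15) and (17), this proves the first bound.

By (18) and $\gamma\le1$, the bracket in (4) is at most $2^{-n+o(n)}$. Since $Z_1\ge1$, the second bound follows. ∎

### 6.4 Uniqueness of the maximizer

Let $\mathcal U$ be the compact convex set of pair energies with $E(\mathbf 1)=0$ and $\|E-\Delta S\|_\infty\le2^{-n/3}$. For large $n$, (14) and Proposition 8 show that the supremum $v_*=\mathcal V_2(n)$ is attained. They also show that every normalized maximizer lies in $\mathcal U$ after a symmetry, and that $v_*=\Delta^2/4-1+o(1)$.

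**Proposition 9.** *For large $n$, the set $\mathcal U$ contains exactly one maximizer.*

*Proof.* Suppose that $E$ and $E+Q$ are maximizers in $\mathcal U$, with $Q\ne0$. Let $\mu$ be the Gibbs mean energy of $E+Q/2$. Throughout $\mathcal U$, the level $\{S=1\}$ has total Boltzmann weight exponentially close to $(\Delta-2)/(\Delta+2)$, and the higher levels have exponentially small weight. Hence $\mu=\Delta/2-1+o(1)$.

Define

$$
\chi(z)=e^{-z}\big[(z-\mu)^2-v_*\big],\qquad \Lambda(s)=\sum_x\chi\big(E(x)+sQ(x)\big).
$$

In terms of the energy $E+sQ$, we have $\Lambda(s)=Z_1\,[V-v_*+(\bar E-\mu)^2]$. Therefore

$$
\Lambda(0)\ge0,\qquad \Lambda(1)\ge0,\qquad \Lambda(\tfrac12)\le0. \tag{19}
$$

Now $\chi''(z)=e^{-z}[(z-\mu-2)^2-v_*-2]$. Uniformly on $\mathcal U$, this equals $-(1+o(1))\Delta e^{-\Delta}$ at each state with $S=1$. The sum of $|\chi''|$ over $\{S\ge2\}$ is at most $n^{O(1)}e^{-2\Delta}$.

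Let $L=\max_{S=1}|Q|$. Since $Q(\mathbf 1)=0$, (15) gives $0<\|Q\|_\infty\le3nL$. For large $n$ and $0\le s\le1$ it follows that

$$
\Lambda''(s)\le L^2\big(-\tfrac12\Delta e^{-\Delta}+n^{O(1)}e^{-2\Delta}\big)<0 .
$$

Strict concavity contradicts (19). ∎

### 6.5 Exclusion of the exact Star

**Proposition 10.** *For $n\ge3$, no Star maximizes $V$ among pair energies.*

*Proof.* The derivative of $V$ at $E$ in a direction $Q$ is

$$
\sum_xw(x)\,\pi(E(x))\,Q(x),\qquad \pi(z)=V+2(z-\bar E)-(z-\bar E)^2 .
$$

Let $E=au_1+b(1-u_1)j$ with $b\ne0$, and choose the pair energy

$$
Q=\pi(bj)-u_1\,\mathbb E[\pi(bj)].
$$

On $\mathcal H$, the energy $E$ is constant and $Q$ sums to zero. The derivative therefore equals $\sum_{u_1=0}w\,\pi(bj)^2$. This is positive, because $bj$ takes at least three values and $\pi$ has at most two zeros.

If $b=0$, then $V$ is the heat capacity of a single spin. Several independent optimal spins have a larger one. ∎

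## 7 The Few-Body Core–Halo Theorems

**Theorem 1 (Five-body threshold).** *Fix $q>1$ and $k\ge2$. Let $\kappa_k=1-2^{1-k}$ for $k\le4$ and $\kappa_k=1$ for $k\ge5$. As $n\to\infty$, the suprema over classical $k$-body energies satisfy*

$$
\mathcal C_k(n)=(\kappa_k+o(1))\,2^n,\qquad \mathcal V_k(n)=\tfrac14\ln^2(\kappa_k2^n)+o(n).
$$

*For $k\ge5$, moreover,*

$$
0\le v(2^n-1)-\mathcal V_k(n)=O\Big(\frac{\ln^2n}{n}\Big).
$$

*For $k\le4$, uniformly over quantum $k$-body energies,*

$$
C_q\le\big(1-9^{-k}+o(1)\big)2^n,\qquad V\le\tfrac14\ln^2\big((1-9^{-k})2^n\big)+o(n).
$$

*Proof.* Let $k\le4$ and $\theta>\kappa_k$. By Lemma 2 and Proposition 4, $\mathcal C_k(n)\le\theta N$ and $\mathcal V_k(n)\le v(\theta N)$ for all large $n$. Let $\theta\downarrow\kappa_k$, and combine with (3) and (9). Using Proposition 5 in place of Proposition 4 gives the quantum bounds.

For $k\ge5$, the lower bounds are (12) and (13). The upper bounds are $C_q\le N$ and $V\le v(N-1)$. ∎

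**Theorem 2 (The pair maximizer).** *For all sufficiently large $n$, the heat capacity has exactly one maximizer among classical pair energies, up to symmetries and an additive constant. With $j=\sum_{i\ge2}u_i$ and $\Delta=\Delta(2^{n-1}+n-1)$, it has the form*

$$
E^*=a\,u_1+b\,(1-u_1)j+\alpha j+\alpha'j^2,
$$

*where $|a-\Delta|$, $|b-\Delta|$, $|\alpha|$ and $|\alpha'|$ are at most $2^{-n/2+o(n)}$. The maximum satisfies*

$$
0\le\mathcal V_2(n)-v(2^{n-1}+n-1)\le4^{-n+o(n)} .
$$

*Some Star comes within $4^{-n+o(n)}$ of the maximum, but no Star is a maximizer for any $n\ge3$.*

*Proof.* Existence and uniqueness were shown in Section 6.4. Permutations of the spins $2,\dots,n$ preserve both $\mathcal U$ and $V$, so they fix the maximizer in $\mathcal U$. The invariant pair energies vanishing at $\mathbf 1$ are spanned by $u_1$, $(1-u_1)j$, $j$ and $j^2$.

Evaluating Proposition 8 at $u_1=1$ with $j=0,1,2$, and at $e_2$, bounds the four coefficients. The remaining assertions follow from (14) and Propositions 8 and 10. ∎

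**Theorem 3 (Exact degeneracy).** *Among classical pair energies with a unique ground state, the largest degeneracy of the first excited level is $2^{n-1}+n-1$ for every $n\ge1$. Among classical $k$-body energies with a unique ground state, it is $(1-2^{1-k}+o(1))2^n$ for every fixed $k\ge2$.*

*Proof.* The first statement follows from Proposition 6 and the example $S$. For general $k$, the model of Section 5.1 with $b>s>0$ gives the lower bound.

Suppose that a level $\{E=z\}$ has density greater than $1-2^{1-k}+\eta$. Apply Lemma 3 to $\lambda(E-z)$ with $M=1$. Some pair $(J,T)$ occurs for arbitrarily large $\lambda$, so $E_\tau\equiv z$ for all $\tau\in T$.

The coefficient of each nonconstant monomial in $y$ has degree at most $k-1$ in $\tau$ and vanishes on $T$. By (I), it vanishes identically. Thus $E$ does not depend on the spins outside $J$. For $n>K$, this contradicts uniqueness of the ground state. ∎

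## 8 Physical Interpretation and Structural Consequences

### 8.1 The cost of few-body interactions

For classical spins, Theorem 1 gives the following asymptotic losses.

| Interaction order | Halo fraction | Loss $v(2^n-1)-\mathcal V_k(n)$ |
|---|---|---|
| $2$ | $1/2$ | $\sim\frac n2\ln2\,\ln2$ |
| $3$ | $3/4$ | $\sim\frac n2\ln2\,\ln\frac43$ |
| $4$ | $7/8$ | $\sim\frac n2\ln2\,\ln\frac87$ |
| $\ge5$ | $1$ | $O(n^{-1}\ln^2n)$ |

Heat capacity was proposed in [8] as a witness of interaction order. The table gives the sharp classical thresholds for this witness, up to $o(n)$. It also shows that the thresholds for all orders $k\ge5$ merge as $n\to\infty$.

### 8.2 Why the threshold is five

A frozen core needs an unbounded restoring field, and that field must be switched off in the halo. The field uses one degree of the polynomial, which leaves $k-1$ degrees for the switch.

The switch $m^2$ is too large in the halo, since the resulting energy $bnm^2$ is typically of order $b$. The switch $m^3$ changes sign and creates states below the intended core. The first power that avoids both defects is $m^4$. Proposition 4 shows that no classical construction with $k\le4$ improves asymptotically on reserving $k-1$ spins for the switch.

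### 8.3 Exact and approximate halos

For $k\ge5$, the optimal halo fills almost the whole cube. By Theorem 3, an exactly degenerate first excited level above a unique ground state cannot do so. Approximate degeneracy is therefore essential.

The energy (10) belongs to the All-to-All family of [8]. By Lemma 2 and the remark in Section 4.2, the $k$-body Star remains limited to the fraction $1-2^{1-k}$ for every fixed $k$. For fixed $k\ge5$ and large $n$, the best All-to-All thermometer therefore exceeds the best Star in heat capacity by an amount proportional to $n$.

## 9 Conclusions and Future Perspectives

The core–halo principle survives the restriction to few-body interactions, and the interaction order determines the size of the halo. When range and strength are unrestricted, five-body interactions are necessary and sufficient to recover the full halo asymptotically. For classical pair interactions and large $n$, maximal heat capacity also determines the interaction network: up to symmetry and exponentially weak couplings, one central spin controls all the others.

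Three questions remain open. For quantum energies with $2\le k\le4$, the optimal halo fraction is only located between $1-2^{1-k}$ and $1-9^{-k}$. For $k=3,4$, the exact classical maximizers are not identified. Finally, the proof of Theorem 2 gives no explicit size beyond which uniqueness holds.

## Appendix A Proof of the regularity lemma

The argument follows the restriction method of [13, 14, 16]. Write $G$ in multilinear form, and put

$$
\mathrm{Inf}_i(G)=\|\partial_iG\|_2^2,\qquad \iota(G)=\sum_i\mathrm{Inf}_i(G)^2 .
$$

Parseval's identity gives $\sum_i\mathrm{Inf}_i(G)\le k\|G\|_2^2$.

### A.1 Anticoncentration

Let $\xi$ be a standard Gaussian vector. The invariance principle [17], in the form of [9, Chapter 11], states that every $\varphi\in C^4(\mathbb R)$ with bounded fourth derivative satisfies

$$
\big|\mathbb E\,\varphi(G(x))-\mathbb E\,\varphi(G(\xi))\big|\le9^k\,\|\varphi''''\|_\infty\,\iota(G).
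$$

The Carbery–Wright inequality [18] states that, for $G\ne0$, the event $|G(\xi)|\le\delta\|G\|_2$ has probability at most $Ck\delta^{1/k}$.

Choose a smooth $\varphi$ between the indicators of $[-\delta,\delta]$ and $[-2\delta,2\delta]$, with $\|\varphi''''\|_\infty=O(\delta^{-4})$. For a constant $L_k$ depending only on $k$, we obtain

$$
\mathbb P(|G|\le\delta)\le L_k\big(\delta^{1/k}+\delta^{-4}\iota(G)\big)\qquad\text{whenever }\|G\|_2^2\ge\tfrac12. \tag{20}
$$

### A.2 One restriction step

Suppose $\|G\|_2=1$. Assign uniformly random values $\tau$ to the $r$ spins of largest influence, or to all spins if there are fewer than $r$. Every remaining spin has influence at most $k/r$.

The random variable $\|G_\tau\|_2^2$ has mean $1$. By Jensen's inequality and (II), its second moment is at most $9^k$. By Paley–Zygmund, it is at least $1/2$ with probability at least $2c_k$, where $c_k=9^{-k}/8$. Jensen's inequality and (II) also give

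$$
\mathbb E_\tau\,\iota(G_\tau)\le\sum_{i\text{ remaining}}\|\partial_iG\|_4^4\le9^k\sum_{i\text{ remaining}}\mathrm{Inf}_i(G)^2\le\frac{9^kk^2}{r}.
$$

Choose $\delta$ with $L_k\delta^{1/k}\le\eta/4$. By Markov's inequality, we can then choose $r$ so that $L_k\delta^{-4}\iota(G_\tau)\le\eta/4$ with probability at least $1-c_k$. Both choices depend only on $k$ and $\eta$.

Apply (20) and rescale. Whenever $\|G\|_2>M/\delta$, at least a fraction $c_k$ of these restrictions satisfy

$$
\mathbb P(|G_\tau|\le M)\le\eta/2. \tag{21}
$$

### A.3 Iteration

Start with the whole cube as the only active subcube. In each round, *accept* every active subcube on which the restriction of $G$ has norm at most $M/\delta$. Split every other active subcube as in Section A.2, *discard* the parts satisfying (21), and keep the rest active.

Stop after $s$ rounds, where $(1-c_k)^s\le\eta/2$. The subcubes still active have total measure at most $\eta/2$. The discarded subcubes contribute at most $\eta/2$ to $\mathbb P(|G|\le M)$. The accepted subcubes therefore have total measure at least $\mathbb P(|G|\le M)-\eta$.

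Let $J$ contain every spin fixed anywhere in this process. Its size is bounded in terms of $r$ and $s$. Let $T$ consist of the assignments to $J$ that lie in accepted subcubes. Then $T$ has the required density, and $\|G_\tau\|_2\le2^{|J|/2}M/\delta$ for $\tau\in T$. This proves Lemma 3. ∎
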